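# Tractability through Orbit Counts: Exact Inference with Arbitrary Evidence under Any Permutation Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry can make exact inference feasible in models that have no useful independencies. Niepert and Van den Broeck proved this for exchangeable decompositions of bounded width. Later algorithms accept more general symmetry groups, but their guarantees require the evidence to be symmetric too. We remove both restrictions. If a distribution is invariant under a given group of variable permutations with $N$ orbits on the joint states, then marginal and MPE inference with arbitrary hard or soft evidence take $N$ evaluations of the distribution and $N^{O(1)}$ further operations. The exponent is an absolute constant. For every group, this is optimal up to a polynomial among deterministic algorithms that access the distribution by evaluating it. The proof constructs a variable order in which all invariant distributions have ordered decision diagrams of size $N^{O(1)}$.

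## Introduction

Exact inference is usually analyzed in terms of independence, with treewidth as the measure of cost. Lifted inference exploits a second resource, symmetry. A group of variable permutations that preserves a distribution divides the joint states into *orbits* of equally probable states, and there may be far fewer orbits than states. The question is whether their number $N$ measures the cost of inference.

The obstacle is evidence. Observations are rarely symmetric, so a query requires the number of states in each orbit that agree with them. Niepert and Van den Broeck (2014) isolated this counting problem and solved it for one family of groups. Their main result, Theorem 4 of that paper, assumes that the variables split into $k$ interchangeable components of bounded width $w$. Marginal and most probable explanation (MPE) inference are then polynomial. The proof enumerates about $k^{6^w}$ matrices, although there are at most $(k+1)^{2^w-1}$ orbits. Holtzen, Millstein, and Van den Broeck (2019) treat the automorphism group of an arbitrary factor graph at a cost polynomial in $N$. They call a graph isomorphism tool, and they require evidence that is invariant under the group.

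This paper shows that inference with *arbitrary* evidence is polynomial in $N$ for *every* group of variable permutations (Theorem 6). The algorithm is deterministic and needs only generators of the group and the ability to evaluate the distribution. With an elementary lower bound, this characterizes the classes of groups whose symmetry alone makes inference tractable: they are those with polynomially many orbits.

The main step is a theorem about permutation groups. Any group admits an order of the variables in which each prefix has only $N^{O(1)}$ states, up to the symmetries that move nothing outside that prefix. Such an order can be found in time polynomial in the number of variables. It yields a decision diagram that is built once and answers all queries.

## A Case Study: Markov Logic

Our results do not depend on how a distribution is represented. We illustrate them with Markov logic networks (MLNs).

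### Markov Logic Networks

An MLN is a set of weighted first-order formulas over a finite domain (Richardson and Domingos 2006). The probability of a world is proportional to the exponential of the total weight of the ground formulas it satisfies. Our running example contains

$$1.5\qquad \mathtt{Smokes}(x)\wedge \mathtt{LivesWith}(x,y)\Rightarrow \mathtt{Smokes}(y).$$

The relation $\mathtt{LivesWith}$ is observed and divides the domain into $k$ households of $m$ people. The distribution of the $\mathtt{Smokes}$ atoms is unchanged when we permute the households or the members of a household. The model may also contain any other efficiently computable factors with these symmetries. An orbit is determined by how many households have $0,1,\dots,m$ smokers, so $N=\binom{k+m}{k}$.

### Lifted Probabilistic Inference

Automorphism groups give a general description of such symmetries (Niepert 2012; Bui, Huynh, and Riedel 2013). To apply an orbit enumeration algorithm to asymmetric evidence, one can pass to the subgroup that preserves the evidence. This can be expensive.

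Let $m=2k$, and observe that $i$ named members of household $i$ smoke, for each $i$. Every symmetry of this evidence fixes every household. The compatible states then form $\prod_{i=1}^k(2k-i+1)>k^k$ orbits, whereas $N=\binom{3k}{k}\le 8^k$.

Treating the households as an exchangeable decomposition is worse. The width is $2k$, and the sufficient statistic has at least $4^{k^2}/k!$ values. Neither approach is polynomial in $N$.

## Group Exchangeability

Let $\mathbf X=\{X_1,\dots,X_n\}$ be variables with values in $\{0,\dots,d-1\}$, where $d\ge2$. A group of permutations of $\mathbf X$ acts both on variables and on states. We say *variable orbit* for the first action and *orbit* for the second. Groups are given by polynomially many generators, and logarithms are binary.

**Definition 1 (Group Exchangeability).** A distribution is *$G$-exchangeable* if $\Pr(g\mathbf x)=\Pr(\mathbf x)$ for all $g\in G$ and all states $\mathbf x$. We write $N(G)$ for the number of orbits of $G$.

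Permutations preserve the histogram of values, so $N(G)\ge\max(n+1,d)$.

*Evidence* consists of a nonnegative function $\lambda_i$ of each variable $X_i$. The two inference tasks are

- *marginal inference*: compute $\sum_{\mathbf x}\Pr(\mathbf x)\prod_i\lambda_i(x_i)$, and
- *MPE inference*: find a state that maximizes the summand.

Observing $X_i=a$ corresponds to the indicator function of $a$, and leaving $X_i$ unobserved to $\lambda_i\equiv1$. We count evaluations of $\Pr$ separately from other operations, and arithmetic has unit cost. For rational inputs, all numbers that arise have polynomial length.

The number of orbits is a lower bound on the cost of inference, up to a small factor.

**Theorem 1.** *Fix $G$. Consider a deterministic algorithm that is correct for all $G$-exchangeable distributions and accesses them only by evaluating states. In the worst case it needs at least $N(G)-1$ evaluations for MPE inference and at least $N(G)/(nd)$ for marginal inference.*

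*Proof.* Answer every evaluation with $0$ until the algorithm halts or has touched $N(G)-1$ orbits. These answers are consistent with the uniform distribution on any untouched orbit. Two such distributions have no common most probable state, which proves the first bound.

For the second, ask for $\Pr(X_1=0)$, and let $O$ be the variable orbit of $X_1$. Under the uniform distribution on an orbit, the answer is the fraction of zeros in $O$. If the algorithm halts, all untouched orbits must share this fraction. Each of them is therefore one value change away from a touched orbit. An orbit has at most $n(d-1)$ such neighbors, so at least $N(G)/(n(d-1)+1)$ orbits were touched. ∎

### Orbit Width and Probabilistic Inference

**Definition 2 (Orbit Width).** For $Y\subseteq\mathbf X$, let $G[Y]$ be the subgroup that fixes every variable outside $Y$. Let $c_G(Y)$ be its number of orbits on the states of $Y$. The *orbit width* of a variable order is the maximum of $c_G(P)$ over its prefixes $P$.

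**Theorem 2.** *Suppose we are given $G$ and an order of orbit width $W$. After $\mathrm{poly}(n)+O(n^3dW)$ operations and $N(G)$ evaluations of a $G$-exchangeable distribution, every marginal or MPE query takes $O(ndW)$ operations.*

*Proof.* Let the order be $X_1,\dots,X_n$. Put $P_i=\{X_1,\dots,X_i\}$ and $G_i=G[P_i]$. We build a layered diagram whose nodes at level $i$ are the $G_i$-orbits on the states of $P_i$. The edge labeled $a$ leads from the orbit of $\mathbf y$ to the orbit of $\mathbf ya$. This is well defined because $G_{i-1}$ is the stabilizer of $X_i$ in $G_i$.

Suppose the levels below $i$ are built, with a representative stored at each node. For a state $\mathbf z$ of $P_i$, let $\kappa(\mathbf z)$ consist of the node reached by its first $i-1$ values, together with its last value. This label identifies the $G_{i-1}$-orbit of $\mathbf z$ and takes $O(n)$ operations to compute.

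Compute a coset decomposition $G_i=\bigcup_tG_{i-1}t$, which has at most $n$ terms. The $G_i$-orbit of $\mathbf z$ is the union of the $G_{i-1}$-orbits of the states $t\mathbf z$. Hence $\min_t\kappa(t\mathbf z)$ identifies the $G_i$-orbit. Every $G_i$-orbit contains one of the at most $dW$ extensions of the stored representatives. Grouping these by their minimum labels builds level $i$ in $O(n^2dW)$ operations.

Label each node of level $n$ with the probability of its representative. To answer a marginal query, give each node of level $i-1$ the value $\sum_a\lambda_i(a)v_a$, where $v_a$ is the value of its $a$-child. Paths through the diagram correspond to states, so the root holds the answer. For MPE inference, replace sums by maxima and follow maximizing edges. ∎

It suffices to evaluate $\Pr$ up to a constant factor, since the query without evidence returns that factor.

For an exchangeable decomposition with $k$ components of width $w$, list the variables component by component. With $p=d^w$, every prefix satisfies

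$$c_G(P)\le p\binom{k+p-2}{k-1}\le k\binom{k+p-1}{k}=kN(G).$$

In this case Theorem 2 is ordinary dynamic programming over counts. Its cost is $N(G)\,\mathrm{poly}(n,d)$ at every width.

### Markov Logic Case Study

List the people household by household. A prefix consisting of $j$ households and $u<m$ further people has $\binom{j+m}{j}(u+1)$ orbits. The orbit width is therefore at most $mN$.

The choice of order matters. If we begin with one person from each household and $m\ge2$, no symmetry moves only these people, and the prefix has $2^k$ orbits. For fixed $m$, this is superpolynomial in $N$.

## Tractable Variable Orders

A general group comes with no evident components, and its actions on different sets of variables may be coupled. We construct a good order by repeating two moves. One discards symmetry that contributes little. The other splits off a set of variables that behaves almost like an exchangeable decomposition. A potential function keeps the losses from accumulating.

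If a group $H$ preserves a set $Y$, let $H^Y$ be the group it induces on $Y$, and let $H_{(Y)}$ be the kernel of this action. We identify $H[Y]$ with a subgroup of $H^Y$. The count $N(H^Y)$ refers to states of $Y$. The following inequalities are immediate from the definitions:

$$N(H)\le N(L)\le |H:L|\,N(H)\quad\text{and}\quad c_H(Y)\le c_L(Y)\qquad\text{for }L\le H,\tag{1}$$

$$N(H)\ge\prod_O N(H^O)\qquad\text{over the variable orbits }O\text{ of }H,\tag{2}$$

$$c_H(Y\cup Z)\le c_H(Y)\,c_H(Z)\qquad\text{for disjoint }Y,Z.\tag{3}$$

### Reduced Groups

A permutation group is a *giant* if it contains all even permutations of the set on which it acts. The potential compares $N(H)$ with a lower bound that is easy to compute.

**Definition 3 (Potential).** For a transitive group $J$ on $x$ points, let

$$\mu(J)=\begin{cases}x^2/16&\text{if }x\ge100\text{ and }J\text{ is not a giant},\\ x+1&\text{otherwise.}\end{cases}$$

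For a general group, let $\mu(H)=\prod_O\mu(H^O)$ over its variable orbits. The *potential* of $H$ is

$$\Phi(H)=N(H)^3/\mu(H)^2.$$

**Lemma 3.** *(a) Every group satisfies $\mu(H)\le N(H)$. (b) If $L$ is normal in $H$, then $\mu(L^Y)\ge\mu(H^Y)$ for every $H$-invariant set $Y$.*

The proof is in the appendix. Part (a) gives $N(H)\le\Phi(H)\le N(H)^3$. Call a proper subgroup $L$ of $H$ *cheap* if

$$|H:L|^{3/2}\le\mu(L)/\mu(H).$$

By (1), a cheap subgroup satisfies $\Phi(L)\le\Phi(H)$.

For each variable orbit $O$ with $|O|>1$, choose an $H$-invariant partition into $k_O\ge2$ *blocks* on which $H$ acts primitively. The blocks are singletons if $H^O$ is primitive. Let $Q_O$ be the kernel of the action of $H$ on these blocks.

**Definition 4 (Reduced Group).** The group $H$, with these choices of blocks, is *reduced* if none of the subgroups $Q_O$ and $H_{(O)}$ is cheap.

This can be tested in polynomial time. The next lemma provides the second move.

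**Lemma 4.** *There is an absolute constant $n_1\ge9$ with the following property. Let $H$ be reduced and have a variable orbit of size at least $n_1$. In polynomial time, and independently of $d$, one can find an $H$-invariant set $F$ with $H^F\ne1$ and an order of $F$ such that, for $\nu=N(H^F)$,*

*(a) $|H^F:H[F]|\le\nu^{1/3}$, and*

*(b) $c_H(P)\le\nu^8$ for every prefix $P$ of this order.*

Part (a) says that $F$ is only weakly coupled to the other variables. Part (b) holds because $F$ consists of rows that can be permuted while everything else stays fixed. The appendix contains the full proof.

### Tractable Inference for Every Group

**Theorem 5.** *There is an absolute constant $c$ such that, given any permutation group $G$ on $n$ variables, one can compute in time $\mathrm{poly}(n)$ an order of orbit width at most $N(G)^c$. The same order works for all $d\ge2$.*

*Proof.* For a group $H$ on a set $\Omega$, we construct an order of orbit width at most $\Phi(H)^{n_1}$, by induction on $|H|$. The theorem follows with $c=3n_1$. Apply the first of the following cases that holds.

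*Case 1: all variable orbits have size less than $n_1$.* Take any order. There are at least $|\Omega|/n_1$ variable orbits, and each contributes a factor of at least $d$ to (2). Every prefix therefore has at most $d^{|\Omega|}\le N(H)^{n_1}\le\Phi(H)^{n_1}$ states.

*Case 2: $H$ is not reduced.* Take the order constructed for a cheap subgroup $L$ of the form $Q_O$ or $H_{(O)}$. By (1), its orbit width for $H$ is at most $\Phi(L)^{n_1}\le\Phi(H)^{n_1}$.

*Case 3: Lemma 4 applies.* Let $H'=H[\Omega\setminus F]$, regarded as a group on $\Omega\setminus F$. Take the order constructed for $H'$, followed by the order of $F$.

The subgroup $H'\times H[F]$ has index $|H^F:H[F]|$ in $H$, and $H[F]$ has at least $\nu$ orbits on the states of $F$. By (1) and Lemma 4(a),

$$N(H')\,\nu\le\nu^{1/3}N(H).$$

Since $H[\Omega\setminus F]$ is normal in $H$, Lemma 3 gives

$$\mu(H')\ge\mu(H)/\mu(H^F)\ge\mu(H)/\nu.$$

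Combining the two,

$$\Phi(H')\le\frac{\nu^{-2}N(H)^3}{\nu^{-2}\mu(H)^2}=\Phi(H).$$

A prefix $P\subseteq\Omega\setminus F$ thus has $c_H(P)=c_{H'}(P)\le\Phi(H)^{n_1}$. For a longer prefix, (3) and Lemma 4(b) give

$$c_H(P)\le N(H')\,\nu^8\le N(H)^9\le\Phi(H)^{n_1}.$$

Each recursive call at least halves the order of the group, so there are at most $\log n!$ calls. Each takes polynomial time. The construction never computes $N$ or $\Phi$, and it does not use $d$. ∎

We can now state the main result.

**Theorem 6.** *Given generators of any permutation group $G$ of the variables, marginal and MPE inference in a $G$-exchangeable distribution, with arbitrary evidence, can be performed deterministically with $N(G)$ evaluations of the distribution and $N(G)^{O(1)}$ further operations. The exponent does not depend on $G$, $n$, $d$, or the evidence.*

*Proof.* Apply Theorem 2 to the order of Theorem 5, and recall that $n,d\le N(G)$. ∎

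Theorems 1 and 6 together determine when symmetry suffices for tractability.

**Corollary 7.** *Fix $d$ and a class of permutation groups. Given generators and evaluation access, marginal inference for the distributions invariant under these groups is possible in deterministic time polynomial in $n$ if and only if $N(G)$ is polynomially bounded in $n$ on the class. The same holds for MPE inference.*

### Markov Logic Case Study

Consider a fixed MLN in which all predicates are fully observed except for $u$ unary ones. Its formulas may have any number of logical variables. Regard the $u$ unobserved atoms of each constant as one variable with $2^u$ values. If $G$ is a given group of domain permutations that preserves the observed relations, Theorem 6 makes inference polynomial in $N(G)$. Every unary atom may carry its own hard or soft evidence.

The improvement is visible even when $N(G)$ is polynomial in $n$. Take the household model with $m=2k$, and add $8^k$ interchangeable people who live alone. Then $n=8^k+2k^2$ and $N(G)\le n^2$, so inference is polynomial in $n$. The subgroup preserving our earlier evidence still has more than $k^k=n^{\Omega(\log\log n)}$ orbits. The group also supplies no exchangeable decomposition of bounded width, because every component would have to contain one of the $2k^2$ household members.

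## Marginal Exchangeability

Symmetry can be combined with independence by first summing out some variables. Applying Theorem 6 to a marginal distribution extends Theorem 7 of Niepert and Van den Broeck (2014) to all groups.

**Corollary 8.** *Let $\mathbf Y\subseteq\mathbf X$, and let $G$ be a given permutation group of $\mathbf Y$. Suppose that $\Pr(\mathbf Y)$ is $G$-exchangeable and can be evaluated, up to a constant factor, in time polynomial in $|\mathbf X|$. Then marginal and MPE inference in $\Pr(\mathbf Y)$, with arbitrary evidence on $\mathbf Y$, are polynomial in $|\mathbf X|$ and $N(G)$.*

### Markov Logic Case Study

Take a fixed MLN with unary and binary predicates and at most two logical variables per formula. Some predicates may be fully observed. Let $\mathbf Y$ consist of the unobserved atoms that mention a single constant. As in Theorem 9 of Niepert and Van den Broeck (2014), fixing $\mathbf Y$ splits the other unobserved atoms into independent sets of bounded size, one for each pair of constants. Corollary 8 therefore applies to every group of domain permutations that preserves the observed predicates.

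## Discussion and Conclusion

The number of orbits determines, up to a polynomial, the cost of inference based on variable symmetry alone. Asymmetric evidence does not change this.

The closest mathematical predecessor is due to Babai, Beals, and Takácsi-Nagy (1992). Confirming a conjecture of Clote and Kranakis (1991), they showed that every $G$-invariant Boolean function has circuits of size polynomial in $N(G)$. Such a circuit evaluates one state, but it does not provide sums over states. Theorems 2 and 5 obtain a polynomial size bound for ordered decision diagrams (Bryant 1986), a much more restrictive representation that supports counting (Darwiche and Marquis 2002).

Several ideas in the proof have earlier sources. The principle that a small orbit count forces large alternating actions appears in that work and in Babai and Pyber (1994). Subgroups that permute blocks rigidly are used by Babai, Luks, and Seress (1987). We obtain them by a version of Bochert's classical commutator argument (see Dixon and Mortimer 1996). Computing orbits along a chain of subgroups, as in Theorem 2, follows the ladder method of Schmalz (1990).

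The exponent in Theorem 5 is very large, so the general result is a complexity classification and not a practical running time. Theorem 2, however, pays only for the actual width of the order it receives. Whether $N(G)^{1+o(1)}\mathrm{poly}(n,d)$ operations always suffice remains open here. We also assume that the group is given, and we do not treat symmetries that permute values.

### Lifted Inference and Evidence

Earlier positive results on asymmetric evidence concern particular relational models. They cover unary evidence (Van den Broeck and Davis 2012), distinct soft evidence on every object (Bui, Huynh, and de Salvo Braz 2012), and binary evidence of bounded Boolean rank (Van den Broeck and Darwiche 2013). Other work enlarges the liftable logical fragments (Kuželka 2021) or lowers the polynomial degree within them (Zheng et al. 2026). These methods inspect the factorization of a model, so Theorem 1 does not limit them. Corollary 8 is one way to use such structure together with an arbitrary symmetry group.

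## Appendix A: Proof of Lemma 3

We use the following published facts in this appendix and the next.

- **Giants** (Dixon and Mortimer 1996). For $k\ge7$, the alternating group $A_k$ is nonabelian and simple. Every nontrivial normal subgroup of a giant of degree $k$ contains $A_k$. Any two faithful actions of such a giant on $k$ points agree up to relabeling.
- **Maróti's bound** (Maróti 2002). A primitive group of degree $x$ that is not a giant has order less than $50x^{\sqrt x}$.
- **Scott's lemma** (Scott 1980). Let $T$ be a nonabelian finite simple group, and let $E\le T^k$ project onto every factor. Then $E$ is a direct product of diagonal copies of $T$, whose supports form a uniquely determined partition of the $k$ coordinates.
- **Algorithms** (Seress 2003). For permutation groups given by generators, one can test membership and compute orders, variable orbits, primitive block systems, kernels of induced actions, and stabilizers of points or blocks with coset representatives, all in deterministic polynomial time. Generating sets can be kept of size $O(n^2)$.

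We also need two lower bounds. Suppose that $H$ transitively permutes $k$ disjoint *rows* of size $b$ with union $F$. Let $R$ be the group induced on the first row by its setwise stabilizer. Then

$$N(H^F)\ge\binom{k+N(R)-1}{k},\tag{4}$$

$$N(H^F)\ge d^{\min(b,k)}.\tag{5}$$

For (4), move the state of each row to the first row by an element of $H$. The resulting $R$-orbit does not depend on the element chosen. The multiset of these $k$ orbits is invariant under $H$, and every multiset occurs.

For (5), take a word $(a_1,\dots,a_s)$ with $s=\min(b,k)$. Put $i$ copies of $a_i$ in row $i$ for $i\le s$, and put zeros everywhere else. The orbit of this state determines the word. If some row has exactly $i$ nonzero entries, their value is $a_i$, and otherwise $a_i=0$.

*Proof of Lemma 3.* For a transitive group $J$ of degree $x$, note that $x+1\le\mu(J)\le(x/2+1)^2$. Also $\mu(J)\le x^2/16$ whenever $x\ge100$.

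(a) By (2), it suffices to treat a transitive group $J$. Always $N(J)\ge x+1$, so assume that $x\ge100$ and $J$ is not a giant. If $J$ is primitive, then

$$N(J)\ge 2^x/(50x^{\sqrt x})\ge x^2/16.$$

Otherwise $J$ has $a\ge2$ blocks of size $b\ge2$, and (4) gives $N(J)\ge\binom{a+b}{a}$. This expression is symmetric in $a$ and $b$, so assume $a\le b$. Then

$$\binom{a+b}{a}=\prod_{i=1}^a\Big(1+\frac bi\Big)\ge2^{a-3}b^2\ge\frac{(ab)^2}{16}.$$

(b) It suffices to treat a variable orbit $Y$ of $H$, of size $x$. If $L^Y$ is transitive, it is a giant only if $H^Y$ is, and the claim follows. Otherwise normality implies that $L$ has $a\ge2$ variable orbits of equal size in $Y$. Hence

$$\mu(L^Y)\ge(1+x/a)^a\ge(1+x/2)^2\ge\mu(H^Y).\qquad∎$$

## Appendix B: Proof of Lemma 4

Throughout, $H$ is reduced and permutations compose from right to left. The phrase "for large $k$" means that $k$ exceeds an absolute constant. If $L$ is one of the subgroups $Q_O$ or $H_{(O)}$, then $L$ is normal and not cheap. By Lemma 3(b), every $H$-invariant set $Y$ satisfies

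$$|H:L|^{3/2}>\mu(L^Y)/\mu(H^Y).\tag{6}$$

We first describe the large variable orbits.

**Lemma 9.** *There is an absolute constant $n_0$ such that the following hold, where a variable orbit is called large if it has at least $n_0$ elements.*

*(a) If $O$ is large, then $k_O\ge7$ and $H$ acts on its blocks as a giant. Moreover, $|O|$ is bounded by a function of $k_O$.*

*(b) Let $F$ be a nonempty union of large variable orbits with the same kernel $Q_O=Q$. They have the same number $k$ of blocks. These can be merged into rows $B_1,\dots,B_k$, permuted by $H$, with each row containing one block of each variable orbit in $F$. The group $R$ induced on $B_1$ by its stabilizer satisfies $\mu(R)\le k^{8/5}$.*

*(c) Let $O$ be large, with $k$ blocks $C_1,\dots,C_k$ of size $m\ge k^{1/40}$. Suppose that the stabilizer of a block induces a giant on that block. Then $D=\prod_i\mathrm{Alt}(C_i)$ is a minimal normal subgroup of $H^O$, and $(Q_O)^O/D$ is a $2$-group.*

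*Proof.* (a) Let $O$ have $k$ blocks of size $b$, where $kb\ge100$, and write $Q=Q_O$. Since $Q$ preserves each block, $\mu(Q^O)\ge(b+1)^k$. Also $\mu(H^O)\le(kb)^2/16$. By (6),

$$(k!)^{3/2}\ge|H:Q|^{3/2}>16(b+1)^{k-2}/k^2.$$

This is false for $k=2$. For $k\ge3$, it bounds $b$ in terms of $k$. By choosing $n_0$, we may therefore assume throughout this proof that $k$ is large. The same inequality gives $|H:Q|^{3/2}>2^k/k^2$. By Maróti's bound, the primitive action on the blocks is a giant.

(b) The group $H/Q$ acts faithfully as a giant on the blocks of each variable orbit in $F$. Its order determines $k$, and the actions agree up to relabeling. Merging corresponding blocks gives the rows.

The variable orbits of $R$ are the blocks $B_1\cap O$. Put $q_O=\mu(R^{B_1\cap O})$, so that $q_O\ge|B_1\cap O|+1\ge2$ and $\mu(R)=\prod_Oq_O$. The group $Q$ is normal in the stabilizer of each row. Lemma 3(b), applied on each block, gives $\mu(Q^O)\ge q_O^k$. On the other hand,

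$$\mu(H^O)\le(kq_O)^2\le q_O^{2+2\log k}.$$

Now (6) with $Y=F$ gives $k^{3k/2}>\mu(R)^{k-2-2\log k}$. For large $k$, this implies $\mu(R)\le k^{8/5}$.

(c) By (b), we have $7\le k^{1/40}\le m\le k^{8/5}$. Write $Q=Q_O$ and $E=Q^O\cap D$. Then $E$ is normal in $H^O$, and taking signs on the blocks shows that $|Q^O:E|$ divides $2^k$.

If $Q^O$ is trivial, so is $E$. Otherwise $Q$ acts nontrivially on every block, and by normality it acts on each as a giant. Since $E$ contains the commutator subgroup of $Q^O$, it projects onto every $\mathrm{Alt}(C_i)$. The partition in Scott's lemma is $H$-invariant. By primitivity, either $E=D$ or $E\cong A_m$.

Thus, if $E\ne D$, then $|H^O|\le k!\,2^k\,m!$. In the stated range of $m$, this is $2^{o(km)}$ as $k\to\infty$. But (6) with $L=H_{(O)}$ gives

$$|H^O|^{3/2}>2^{km}/(km)^2,$$

a contradiction for large $k$. So $E=D$. This subgroup is minimal normal because $H$ permutes its simple factors transitively. ∎

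*Proof of Lemma 4.* Among the large variable orbits, choose one with the greatest number $k$ of blocks, and let $Q$ be its kernel. Let $F$ be the union of all large variable orbits $O$ with $Q_O=Q$. Form the rows $B_1,\dots,B_k$ of Lemma 9(b). List $F$ row by row, in any order within each row.

This takes polynomial time, since two blocks belong to the same row exactly when they have the same stabilizer. By Lemma 9(a), a suitable choice of $n_1$ makes $k$ as large as we need. In particular, $k\ge n_0$.

Let $\varphi:H\to S_k$ be the action on the rows. Put $b=|B_1|$ and $q=\mu(R)$. By Lemmas 3(a) and 9(b) and inequality (4),

$$2\le b+1\le q\le k^{8/5},\qquad \nu\ge\binom{k+q-1}{k}.\tag{7}$$

**Step 1: $\varphi(H[F])$ contains $A_k$.**

Let $O$ be a variable orbit outside $F$. We claim that $\varphi(H_{(O)})$ contains $A_k$. If it does not, it is trivial by normality, so $\varphi$ factors through $H^O$. Then $|O|\ge k$, so $O$ is large. Let it have $k'\le k$ blocks of size $m$, and write $Q'=Q_O$.

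We have $Q'\ne Q$ because $O$ lies outside $F$. Proper quotients of the giant $H/Q'$ have order at most $2$, so $Q'$ is not contained in $Q$. Hence $\varphi(Q')$ contains $A_k$, which is therefore a composition factor of $(Q')^O$. This group is a subgroup of $(S_m)^{k'}$, so its composition factors have order at most $m!$. It follows that $m\ge k$.

By Lemma 9(b) applied to $O$ alone, the group induced on a block by its stabilizer has $\mu$-value at most

$$(k')^{8/5}\le m^{8/5}<m^2/16.$$

It is therefore a giant. Lemma 9(c) gives a minimal normal subgroup $D'\cong(A_m)^{k'}$ of $H^O$ such that $(Q')^O/D'$ is a $2$-group.

By minimality, $\varphi$ is either injective or trivial on $D'$. It is not injective, because the normal subgroups of $\varphi(H)$ are among $1$, $A_k$, and $S_k$. So $\varphi(Q')$ is a $2$-group, a contradiction. This proves the claim.

If two normal subgroups of $H$ have images containing $A_k$, so does their intersection. Indeed, the intersection contains their commutator subgroup, and $[A_k,A_k]=A_k$. Since $H[F]$ is the intersection of the groups $H_{(O)}$ for $O$ outside $F$, Step 1 follows.

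**Step 2: limiting the motion inside a row.**

Let $m$ now be the largest block size in $F$, attained in the variable orbit $O_0$. Put $C_i=B_i\cap O_0$. Call $F$ *nested* if $q>k^{1/20}$ and $m>4\sqrt q$. Define

$$r=\begin{cases}b-m+2&\text{if }F\text{ is nested},\\ b&\text{otherwise.}\end{cases}$$

There are at most $\log q$ variable orbits in $F$, so $b\le m\log q$. Also $(m+1)(b-m+1)\le q$, so $b-m<\sqrt q/4$ in the nested case. For large $k$, these observations and (7) give

$$r\le b,\qquad r\le k^{9/10},\qquad\text{and}\qquad r\le4\sqrt q\log q\ \text{ whenever }q>k^{1/20}.\tag{8}$$

If $F$ is not nested, set $H_0=H$ and $D=1$.

Suppose that $F$ is nested. Then $m>4k^{1/40}\ge100$ and $m^2/16>q$. The stabilizer of $C_1$ thus induces a giant on it. By Lemma 9(c), $D=\prod_i\mathrm{Alt}(C_i)$ is minimal normal in $H^{O_0}$. The normal subgroup $H[F]^{O_0}$ moves rows by Step 1, so it does not centralize $D$. It therefore intersects $D$ nontrivially, and hence contains $D$.

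We next realize $D$ without moving anything outside $O_0$. Let $U\le H[F]$ be the preimage of the factor $\mathrm{Alt}(C_i)$ of $D$. It preserves every row. Its action on $F\setminus O_0$ therefore has composition factors of order at most $(b-m)!<m!/2$. So $\mathrm{Alt}(C_i)$ is not a quotient of this action. The kernel of the action consequently has a nontrivial normal image in $\mathrm{Alt}(C_i)$, which must be all of $\mathrm{Alt}(C_i)$. Thus $D$, extended by the identity outside $O_0$, is a subgroup of $H[F]$.

Choose an ordered list $E_i$ of $m-2$ distinct variables in each $C_i$. Let $H_0$ be the subgroup of those $h\in H$ that map $E_i$ to $E_{\varphi(h)(i)}$, as lists, for all $i$. The group $\mathrm{Alt}(C_i)$ is transitive on such lists. So for each $h\in H$ there is a $\delta\in D$ with $h\delta\in H_0$.

In both cases we have obtained the following:

- $H=H_0D$, with $D\le H[F]$ preserving every row;
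- $\varphi(H_0[F])$ contains $A_k$;
- the stabilizer of a row in $H_0$ induces at most $r!$ permutations of that row.

**Step 3: permuting the rows rigidly.**

For $I\subseteq\{1,\dots,k\}$, write $B_I=\bigcup_{i\in I}B_i$. We show by downward induction that $H_0[B_I]$ induces a giant on $I$ whenever $|I|\ge k/2$. Step 2 gives the case $|I|=k$.

Suppose the claim holds for $I\cup\{i\}$, where $i\notin I$. The stabilizer of $B_i$ in $H_0[B_{I\cup\{i\}}]$ induces a giant on $I$. The kernel of its action on $B_i$ is $H_0[B_I]$, which has index at most $r!<|I|!/2$ by (8). This kernel induces a nontrivial normal subgroup on $I$, and so induces a giant.

Choose sets $I$ and $J$, each of size at least $k/2$, with $I\cup J=\{1,\dots,k\}$ and $I\cap J=\{1\}$. For every $i\ne1$, choose an element $g_i$ that maps $B_1$ to $B_i$. Take it from $H_0[B_I]$ if $i\in I$ and from $H_0[B_J]$ if $i\in J$. Let $g_1$ be the identity.

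We identify $B_i$ with $B_1$ through $g_i$. Each $\pi\in S_k$ then defines a *rigid* permutation of $F$, namely $g_i\beta\mapsto g_{\pi(i)}\beta$ for $\beta\in B_1$. Let $\tau_{ij}$ be the rigid transposition of rows $i$ and $j$.

Take $i\in I\setminus\{1\}$ and $j\in J\setminus\{1\}$. The element $g_i$ agrees with $\tau_{1i}$ on $B_J$, which contains all variables moved by $g_j$. Hence $g_ig_jg_i^{-1}=\tau_{1i}g_j\tau_{1i}$. Likewise $g_j$ agrees with $\tau_{1j}$ on $B_I$, so $g_j\tau_{1i}g_j^{-1}=\tau_{ij}$. Therefore

$$g_ig_jg_i^{-1}g_j^{-1}=\tau_{1i}\tau_{ij}.$$

This is a rigid $3$-cycle on rows $1,i,j$. Starting from one of these $3$-cycles, the others add the remaining rows one at a time, so together they generate $A_k$. Thus $H_0[F]$ contains the group $\Gamma$ of all even rigid permutations.

**Step 4: a subgroup of small index.**

A permutation of $F$ that preserves every row can be written as a tuple $(v_1,\dots,v_k)$ of permutations of $B_1$. Call such a permutation *local* if it lies in $H[F]$ and has at most three nontrivial entries. Let $M\le H[F]$ be generated by $\Gamma$ and the local permutations. Note that $D\le M$. We claim that

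$$|H^F:M|\le2(r!)^3.\tag{9}$$

Let $V$ be the subgroup of $H_0^F$ that preserves every row, and take $v=(v_1,\dots,v_k)\in V$. For $i\ge3$, let $\sigma_i\in\Gamma$ be the $3$-cycle on rows $1,2,i$ that takes row $1$ to row $i$. Put

$$t_i=v^{-1}\sigma_iv\sigma_i^{-1}.$$

This element lies in both $V$ and $H[F]$, because $V$ is normal in $H_0^F$ and $H[F]$ is normal in $H^F$. Its entries outside positions $1,2,i$ are trivial, so it is local. Its $i$th entry is $v_i^{-1}v_1$. Consequently

$$vt_3\cdots t_k=(a,a',v_1,\dots,v_1)\in V$$

for some $a$ and $a'$.

By Step 2, at most $(r!)^3$ elements of $V$ have this form. So $V$ is covered by $(r!)^3$ left cosets of $M$, and the same cosets cover $V\Gamma$. The group $V\Gamma$ has index at most $2$ in $H_0^F$, and $H^F=H_0^FD$ with $D\le M$. This proves (9).

**Step 5: proof of (a).**

We show that $8(r!)^9\le\nu$ for large $k$.

If $q\le k^{1/20}$, then $r\le q-1$ and (7) give

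$$8(r!)^9\le8k^{9(q-1)/20}\le k^{19(q-1)/20}\le(k/q)^{q-1}\le\nu.$$

If $q>k^{1/20}$, then $q$ is large as well. By (8), $\log(8(r!)^9)=O(\sqrt q\log^2q)$. By (7),

$$\log\nu\ge\min(k,q-1)\ge q^{5/8},$$

which is larger. In both cases (9) yields

$$|H^F:M|\le\nu^{1/3}.\tag{10}$$

Since $M\le H[F]$, this proves (a).

**Step 6: proof of (b).**

First, every subset $Y$ of a row $B_i$ satisfies

$$c_H(Y)\le2\nu^2.\tag{11}$$

Indeed, (5) and (8) give $d^r\le\nu$. This settles the case where $F$ is not nested, since then $|Y|\le r$. In the nested case it gives $c_H(Y\setminus C_i)\le\nu$. Moreover, $H$ contains $\mathrm{Alt}(Y\cap C_i)$. So $c_H(Y\cap C_i)$ is at most twice the number of value histograms on $Y\cap C_i$. That number is at most the number of histograms on $F$, which is at most $\nu$. Now (11) follows from (3).

Let $K$ be the group of third entries of the local permutations that are trivial outside rows $1,2,3$. The group $\Gamma$ is $3$-transitive on the rows, and conjugation by $\Gamma$ only rearranges entries. This has two consequences. Every entry of every local permutation lies in $K$. Also, for each $i\ge3$, every element of $K$ is the $i$th entry of a local permutation that is trivial outside rows $1,2,i$.

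Let $p$ be the number of orbits of $K$ on the states of a row. By the first consequence, $M$ is contained in the wreath product $K\wr S_k$. The orbits of this wreath product are the multisets of $k$ orbits of $K$. By (1) and (10),

$$\binom{k+p-1}{k}=N(K\wr S_k)\le N(M^F)\le\nu^{4/3}.\tag{12}$$

Now consider a state of $B_1\cup\dots\cup B_j$, where $j\ge2$. We can transform it as follows, using only elements of $H$ that fix everything outside these rows.

1. For $i=3,\dots,j$, bring row $i$ to a fixed representative of its $K$-orbit. By the second consequence above, this disturbs no other rows except $1$ and $2$.
2. Sort rows $3,\dots,j$ by a rigid permutation. If necessary, also exchange rows $1$ and $2$ to make the permutation even.
3. Bring rows $1$ and $2$ to fixed representatives of their orbits under $H[B_1]$ and $H[B_2]$.

By (11) and (12), the number of possible results is at most

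$$(2\nu^2)^2\binom{j+p-3}{j-2}\le(2\nu^2)^2\,\nu^{4/3}.$$

The final expression also bounds $c_H(B_1\cup\dots\cup B_j)$ for $j\le1$, by (11).

Every prefix $P$ consists of complete rows and a subset of one further row. By (3) and (11),

$$c_H(P)\le(2\nu^2)^3\,\nu^{4/3}=8\nu^{22/3}\le\nu^8,$$

where the last step uses that $\nu>k$ is large. This proves (b). ∎
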